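# ON THE NUMBER OF LEAST SQUARES POLYNOMIALS NEEDED TO MIMIC THEIR BEST CONVEX COMBINATION

Claude

*Autonomous unpublished manuscript*

An oracle fits a regression function by the best convex combination of $m$ least squares polynomials, whereas the statistician may combine $M$ of them. We determine the order of the minimax regret for $2\le m\le n^{1/12}$ and all $M\ge m$, where $n$ is the sample size. In units of the noise variance of one coefficient, it is $\sqrt{n/m}$ for $M=m$ and $mM(M-m)^{-1}\log\log n$ for $M>m$. Thus one extra polynomial removes the power of $n$, and with $2m$ polynomials no estimator of any kind does better in order. Unbiased risk estimation attains all these rates. We also correct an oracle inequality of Cao and Golubev.

Key words: polynomial fitting, convex combination, oracle inequality, unbiased risk estimation, minimax regret.

2020 Mathematics Subject Classification: Primary 62G08; secondary 62C20.

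## 1. Introduction

This paper is concerned with the number of least squares fits that one should average. Consider the regression model
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with distinct design points and i.i.d. $\mathcal N(0,\sigma^2)$ errors, where $\sigma$ is known. Expanding the data in the polynomials that are orthonormal for the empirical measure of the design, we obtain the equivalent model
$$Z_k=\theta_k+\varepsilon\xi_k,\qquad k=1,\dots,n. \tag{1}$$
Here $\varepsilon=\sigma/\sqrt n$, the $\xi_k$ are i.i.d. $\mathcal N(0,1)$, and the mean square error at the design points becomes $\|\hat\theta-\theta\|^2$.

A *filter* $h\in[0,1]^n$ defines the estimator $hZ=(h_kZ_k)_{k\le n}$. The risk of a non-random filter is
$$R(\theta,h)=\sum_{k=1}^n\big[(1-h_k)^2\theta_k^2+\varepsilon^2h_k^2\big].$$
The least squares polynomial of degree $N-1$ corresponds to the projection filter $\mathbf 1(k\le N)$ with *bandwidth* $N$. Convex combinations of $M$ such polynomials form the class
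$$\mathcal C_M=\Big\{h:\ h_k=\sum_{s=1}^M\lambda_s\mathbf 1(k\le N_s),\ \ \lambda_s\ge0,\ \ \sum_{s=1}^M\lambda_s=1,\ \ N_s\in\{0,\dots,n\}\Big\},$$
in which both the weights and the bandwidths are free. The oracle risk is $R_M(\theta)=\min_{h\in\mathcal C_M}R(\theta,h)$. Unbiased risk estimation leads to the filter
$$\bar h^M\in\arg\min_{h\in\mathcal C_M}Q(h),\qquad Q(h)=\sum_{k=1}^n(1-h_k)^2Z_k^2+2\varepsilon^2\sum_{k=1}^nh_k. \tag{2}$$

For $M=1$ this is Akaike's method, whose risk exceeds $R_1(\theta)$ by at most $C\varepsilon\sqrt{R_1(\theta)}+C\varepsilon^2$ (Kneip (1994)). The case $M\ge2$ was studied by Cao and Golubev (2005). Their Theorem 4 states an inequality whose optimized remainder is of order $\varepsilon\sqrt{MR_M(\theta)}+\varepsilon^2M$. (Their filters always keep two leading coefficients, which only adds $2\varepsilon^2$ to all risks.)

In that theorem the oracle and the statistician combine the same number of polynomials. We ask what each additional polynomial is worth to the statistician. Let
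$$\operatorname{Reg}_n(m,M)=\inf_{\hat h}\sup_{\theta\in\mathbb R^n}\big\{\mathbf E_\theta\|\hat hZ-\theta\|^2-R_m(\theta)\big\},$$
where the infimum is over all data-driven filters with values in $\mathcal C_M$. We show that for large $n$ and $2\le m\le n^{1/12}$,
$$\operatorname{Reg}_n(m,M)\asymp\begin{cases}\varepsilon^2\sqrt{n/m},&M=m,\\[1mm] \varepsilon^2\,\dfrac{mM}{M-m}\,\log\log n,&M>m,\end{cases} \tag{3}$$
with absolute constants. We also find that both terms of the remainder of Cao and Golubev have to be changed. The first should be $\varepsilon\sqrt{R_M(\theta)/M}$, which *decreases* with $M$. The second needs a factor $\log\log n$, without which the inequality is false.

Earlier work deals mostly with the two ends of the scale. For $m=1$, Bellec and Yang (2020) obtained the regret $C\varepsilon^2$ by $Q$-aggregation. Unbiased risk estimation with an unrestricted number of projections was studied by Beran and Dümbgen (1998), Hansen (2007), and Peng, Li and Yang (2023). With all bandwidths available, the last paper gives a remainder of order $\varepsilon\sqrt{\psi R_{n+1}(\theta)}+\varepsilon^2\psi$, where $\psi$ is at least of order $\log^3n$. Peng (2026) proved the regret $C\varepsilon^2m$ when the $m$ estimators to be combined are fixed in advance. When the oracle also chooses the bandwidths, the aggregation theorem of Bellec (2018), applied to a net of $\mathcal C_m$, gives $C\varepsilon^2m\log n$, with no bound on the number of projections used.

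Two phenomena in (3) have precedents. For a finite dictionary, selecting one element is suboptimal (see Rigollet and Tsybakov (2012)), but combining two suffices to mimic the best one (Audibert (2007), Gaïffas and Lecué (2011)). Formula (3) gives the whole trade-off for an oracle that is itself a combination. The iterated logarithm occurs in the minimax risk for monotone signals with a given number of steps, found by Gao, Han and Zhang (2020). Their oracle inequalities concern approximation of the mean by such signals and have an unspecified leading constant. We borrow from them the reduction to intervals with one fixed end and the use of geometrically spaced alternatives.

Section 2 contains the statements, and Section 3 the proofs.

## 2. Oracle Inequalities

Throughout, $n\ge16$, and $c,C,C_0,n_0$ are positive absolute constants. The values of $c$ and $C$ may vary from line to line.

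2.1. AS MANY PROJECTIONS AS THE ORACLE. We first compare $\bar h^M$ with the best filter of its own class.

**Theorem 1.** *For all $M\ge1$ and $\theta\in\mathbb R^n$,*
$$\mathbf E_\theta\|\bar h^MZ-\theta\|^2\le R_M(\theta)+C\varepsilon\sqrt{\frac{R_M(\theta)}{M}}+C\varepsilon^2M\log\log n.$$

So when the oracle risk is large, a moderate increase of $M$ lowers both the target and the price of reaching it. No other way of choosing a filter in $\mathcal C_M$ improves the square root term.

**Theorem 2.** *Let $M\ge2$ and $C_0M^3\le r\le n$. For any data-driven filter $\hat h\in\mathcal C_M$,*
$$\sup_{\theta:\,R_M(\theta)\le r\varepsilon^2}\big\{\mathbf E_\theta\|\hat hZ-\theta\|^2-R_M(\theta)\big\}\ge c\,\varepsilon^2\sqrt{r/M}.$$

The last term in Theorem 1 is needed even in the absence of a signal.

**Theorem 3.** *Let $n\ge n_0$ and $2\le M\le\sqrt{\log n}$. At $\theta=0$,*
$$\mathbf E_0\|\bar h^MZ\|^2\ge c\,\varepsilon^2M\log\log n.$$

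Theorem 4 of Cao and Golubev (2005) would bound this risk by $C\varepsilon^2M$, so it cannot hold as stated. The gap is in their Lemma 4, where a maximal inequality with a fixed drift is applied to a drift proportional to the data-driven weight $\lambda_s$. Their results on single projections do not use that lemma.

2.2. EXTRA PROJECTIONS. The square root term disappears as soon as the statistician has one projection more than the oracle. The criterion (2) needs no modification.

**Theorem 4.** *For all $1\le m<M$ and $\theta\in\mathbb R^n$,*
$$\mathbf E_\theta\|\bar h^MZ-\theta\|^2\le R_m(\theta)+C\varepsilon^2\,\frac{M^2}{M-m}\,\log\log n.$$

The remainder is of order $\varepsilon^2m^2\log\log n$ for $M=m+1$, and $\varepsilon^2m\log\log n$ for $M=2m$. These orders and all intermediate ones are optimal.

**Theorem 5.** *Let $n\ge n_0$.*

(i) *If $2\le m\le n^{1/4}$, then for any estimator $\hat\theta$,*
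$$\sup_\theta\big\{\mathbf E_\theta\|\hat\theta-\theta\|^2-R_m(\theta)\big\}\ge c\,\varepsilon^2m\log\log n.$$

(ii) *If $2\le m\le n^{1/12}$ and $M>m$, then*
$$\operatorname{Reg}_n(m,M)\ge c\,\varepsilon^2\frac{mM}{M-m}\log\log n.$$

By (i), the bounded regret of Bellec and Yang (2020) is already impossible for $m=2$.

2.3. THE MINIMAX REGRET. Since $R_m(\theta)\le n\varepsilon^2$, Theorem 1, Theorem 2 with $r=n$, and Theorems 4 and 5 give the main result.

**Corollary.** *Relation (3) holds for $n\ge n_0$, $2\le m\le n^{1/12}$ and all $M\ge m$. The rate is attained by $\bar h^{\min(M,2m)}$.*

The restrictions on $m$ and $M$ in the lower bounds have not been optimized, and we do not claim sharpness outside these ranges.

## 3. Proofs

By scaling, we take $\varepsilon=1$. The upper bounds rest on a maximal inequality and on the convexity in $M$ of the minimal value of the criterion.

Put $w_k=1+\theta_k^2$, $\eta_k=\xi_kZ_k-1$ and $\zeta_k=Z_k^2-w_k$. For any filters $h$ and $g$,
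$$\|hZ-\theta\|^2-\|gZ-\theta\|^2=Q(h)-Q(g)+2\sum_k(h_k-g_k)\eta_k. \tag{4}$$
Write $w(B)$, $\eta(B)$, $\zeta(B)$ for the sums over a set $B$, and let $H(B)=2|\eta(B)|+2|\zeta(B)|$. Let $B(a,b)$ be the set of integers $k$ with $\min(a,b)<k\le\max(a,b)$, and let $\mathcal B_a=\{B(a,b):0\le b\le n\}$. For $l=0,1,\dots$ define
$$H_l(a)=\max\{H(B):B\in\mathcal B_a,\ w(B)<2^{l+1}\},\qquad T_l(a)=2^{-l}\big[H_l(a)-2^l/n\big]_+^2.$$

**Lemma 1.** *Let $A=C_1\log\log n$ with a sufficiently large absolute constant $C_1$. For any $a\in\{0,\dots,n\}$, $\beta\in(0,1]$ and $v\ge0$,*
$$\mathbf E\max_{B\in\mathcal B_a}[H(B)-\beta w(B)]\le C/\beta, \tag{5}$$
$$\mathbf E\max_{B\in\mathcal B_a,\ w(B)\le v}H(B)\le C\sqrt v, \tag{6}$$
$$\sum_{l\ge0}\mathbf E[T_l(a)-A]_+\le C. \tag{7}$$

*Proof.* As in Cao and Golubev (2005), we use the Doob inequality. Both $\eta_k$ and $\zeta_k$ have the form $b\xi_k+\xi_k^2-1$ with $b^2\le4\theta_k^2$. For $|\alpha|\le1/4$,
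$$\log\mathbf Ee^{\alpha(b\xi_k+\xi_k^2-1)}=-\alpha-\tfrac12\log(1-2\alpha)+\frac{\alpha^2b^2}{2(1-2\alpha)}\le4\alpha^2w_k.$$
Two sequences, two values $\alpha=\pm\beta/16$ and two directions from $a$ give eight exponential supermartingales. Hence
$$\mathbf P\Big\{\max_{B\in\mathcal B_a}[H(B)-\beta w(B)]>x\Big\}\le8e^{-\beta x/64}.$$
This proves (5). Taking $\beta=v^{-1/2}$ in (5) gives (6) for $v\ge1$. For $v<1$ only the empty set is involved.

With $\beta=\min(1,2^{-l-2}x)$, the tail bound gives $\mathbf P\{H_l(a)>x\}\le8\exp(-c2^{-l}x^2)+8\exp(-cx)$. Therefore
$$\mathbf P\{T_l(a)>y\}\le8\exp(-cy-c2^l/n^2)+8\exp(-c2^{l/2}\sqrt y).$$
Integrating over $y>A$ and summing over $l$, we bound the left-hand side of (7) by $Ce^{-cA}\log n+C\sum_l2^{-l}$. $\square$

For a nonincreasing filter $h$, let $N_h(t)=\#\{k:h_k>t\}$, so that $h_k=\int_0^1\mathbf 1(k\le N_h(t))\,dt$. Such a filter belongs to $\mathcal C_M$ if and only if $N_h$ is constant on each cell $[\tau_{s-1},\tau_s)$ of some partition $0=\tau_0\le\dots\le\tau_M=1$. Equivalently, $h$ takes at most $M-1$ distinct values in $(0,1)$. Direct integration shows that
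$$Q(h)=\|Z\|^2+2\int_0^1G_t(N_h(t))\,dt,\qquad R(\theta,h)=\|\theta\|^2+2\int_0^1\bar G_t(N_h(t))\,dt, \tag{8}$$
where
$$G_t(N)=N-(1-t)\sum_{k\le N}Z_k^2,\qquad \bar G_t(N)=N-(1-t)\sum_{k\le N}w_k.$$

For an unrestricted number of projections, the resulting link between averaging and penalized selection appears in Chen, Klusowski and Tan (2023). Part (ii) of the next lemma uses the exchange argument for Monge costs; see Aggarwal, Schieber and Tokuyama (1994).

**Lemma 2.** (i) *Let $h$ minimize $Q$ over $\mathcal C_M$. Suppose that $N_h=N_s$ on a nonempty cell of its partition, with midpoint $u_s$. Then $N_s$ minimizes $G_{u_s}$. The same holds for $R(\theta,\cdot)$ and $\bar G$.*

(ii) *The sequence $Q_M=\min_{h\in\mathcal C_M}Q(h)$ is convex in $M$.*

*Proof.* Since $G_t(N)$ is affine in $t$,
$$F(x,y):=\min_N2\int_x^yG_t(N)\,dt=2(y-x)\min_NG_{(x+y)/2}(N).$$
For $N'>N$, the difference $G_t(N')-G_t(N)$ is nondecreasing in $t$. So the smallest minimizer of $G_t$ is nonincreasing in $t$, and minimizing cell by cell on any partition produces a filter in $\mathcal C_M$. This proves (i), the argument for $\bar G$ being identical. It also gives
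$$Q_M=\|Z\|^2+\min_\tau\sum_{s=1}^MF(\tau_{s-1},\tau_s).$$

Next, for $x\le x'\le y'\le y$,
$$F(x,y')+F(x',y)\le F(x,y)+F(x',y'). \tag{9}$$
Indeed, let $N$ and $N'$ minimize $G_t$ at the midpoints of $[x,y]$ and $[x',y']$, respectively. The affine function $G_t(N')-G_t(N)$ is nonpositive at a point of $[x',y']$, hence on all of $[x,x']$ or on all of $[y',y]$. In the first case, use $N'$ on $[x,y']$ and $N$ on $[x',y]$. In the second case, use $N$ on $[x,y']$ and $N'$ on $[x',y]$.

Let $\tau$ and $\tau'$ be optimal partitions with $M-1$ and $M+1$ cells. Take the least $s\in\{1,\dots,M-1\}$ with $\tau'_{s+1}\le\tau_s$. Then $\tau_{s-1}\le\tau'_s\le\tau'_{s+1}\le\tau_s$. The partitions
$$(\tau_0,\dots,\tau_{s-1},\tau'_{s+1},\dots,\tau'_{M+1})\quad\text{and}\quad(\tau'_0,\dots,\tau'_s,\tau_s,\dots,\tau_{M-1})$$
have $M$ cells each, so (9) yields $2Q_M\le Q_{M-1}+Q_{M+1}$. $\square$

Although $\mathcal C_M$ is not convex, the criterion has a quadratic margin against every filter with fewer projections.

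**Lemma 3.** *If $m<M$ and $g\in\mathcal C_m$, then*
$$Q(g)-Q(\bar h^M)\ge\frac{M-m}{2(M+m)}\,\|(\bar h^M-g)Z\|^2.$$

*Proof.* The filter $(g+\bar h^M)/2$ lies in $\mathcal C_{M+m}$. By the parallelogram identity,
$$\|(\bar h^M-g)Z\|^2\le2[Q(g)-Q_M]+4[Q_M-Q_{M+m}].$$
By Lemma 2(ii),
$$Q_M-Q_{M+m}\le\frac m{M-m}[Q_m-Q_M]\le\frac m{M-m}[Q(g)-Q_M].\qquad\square$$

3.1. PROOF OF THEOREM 1. Let $N^*(t)$ be the smallest minimizer of $\bar G_t$, and set
$$N_0=N^*(1/2),\quad V(N)=\sum_{k\le N}w_k,\quad v(t)=V(N^*(t)),\quad D_t(N)=\bar G_t(N)-\bar G_t(N^*(t)).$$
Put $r=R_1(\theta)=N_0+\sum_{k>N_0}\theta_k^2\le n$. Replacing a filter $h$ by $\mathbf 1(h_k>1/2)$ multiplies its risk by at most 4, so $r\le4R_M(\theta)$.

The identity $\bar G_t=\bar G_s+(t-s)V$ implies
$$D_t(N)\ge(t-s)[V(N)-v(s)],\qquad D_t(N^*(s))\le(t-s)[v(s)-v(t)]. \tag{10}$$
The step function $v$ is nonincreasing, and $D_t(N_0)$ has derivative $v(1/2)-v(t)$ almost everywhere. With $\rho(t)=\min(t,1-t)$, it follows that
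$$\int_0^1\rho(t)\,|dv(t)|=\int_0^1|v(t)-v(1/2)|\,dt=D_0(N_0)+D_1(N_0)=r. \tag{11}$$

For $J\ge2$ consider the grid $t_j=\sin^2(\pi j/2J)$, $0\le j\le J$. Let $\omega_j=v(t_{j-1})-v(t_j)$ and
$$\delta_j=t_j-t_{j-1}=\sin\frac{\pi}{2J}\,\sin\frac{(2j-1)\pi}{2J}.$$
Neighboring lengths $\delta_j$ differ by a factor of at most 3. Also $\delta_j^2\le C\rho(t)/J^2$ on $[t_{j-1},t_j]$ for $2\le j\le J-1$. So (11) gives
$$\sum_{j=2}^{J-1}\delta_j^2\omega_j\le Cr/J^2. \tag{12}$$

*Approximation.* The oracle filter $g\in\mathcal C_M$ satisfies
$$\int_0^1D_t(N_g(t))\,dt\le Cr/M^2. \tag{13}$$
By (8), it suffices to find one filter in $\mathcal C_M$ with this property. For $M=1$, take the bandwidth $N_0$ and use (10) and (11). For $M\ge2$, let $J=M$. Use $N^*(t_j)$ on the $j$th cell for $j<M$, and $N^*(t_{M-1})$ on the last cell. By (10) and (11), an interior cell contributes at most $\delta_j^2\omega_j$, and each end cell at most $t_1r\le Cr/M^2$. Now (12) gives (13).

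*Basic inequality.* Fix $\kappa\in(0,1]$. Write $\bar N(t)=N_{\bar h^M}(t)$ and $Y_t(N)=\sum_{k\le N}[\eta_k+\kappa(1-t)\zeta_k]$. Then $\mathbf EY_t(N)=0$ for non-random $N$, and $|Y_t(N)-Y_t(N')|\le H(B(N,N'))$. Since
$$Q(\bar h^M)-Q(g)\le0\le\kappa[Q(g)-Q(\bar h^M)],$$
relations (4), (8) and (13) yield
$$\mathbf E\|\bar h^MZ-\theta\|^2-R_M(\theta)\le\frac{C\kappa r}{M^2}+2\,\mathbf E\int_0^1\big[Y_t(\bar N(t))-\kappa D_t(\bar N(t))\big]dt. \tag{14}$$
We split the integral along the grid with $J=6M$.

*Central levels.* Let $t\in[t_{j-1},t_j]$ with $3\le j\le J-2$, and put $\Omega_j=\omega_{j-1}+\omega_j+\omega_{j+1}$. For every $N$,
$$D_t(N)\ge\frac{\delta_j}3\big[\,|V(N)-v(t)|-\Omega_j\big].$$
This follows from (10) with $s=t_{j-2}$ if $V(N)\ge v(t_{j-2})$, and with $s=t_{j+1}$ if $V(N)\le v(t_{j+1})$. Otherwise the right-hand side is nonpositive.

Subtract the centered variable $Y_t(N^*(t))$ and apply (5) with $a=N^*(t)$ and $\beta=\kappa\delta_j/3$. The integrand in (14) then has expectation at most $\kappa\delta_j\Omega_j+C/(\kappa\delta_j)$. By (12), the central levels contribute at most
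$$C\kappa r/M^2+CM/\kappa. \tag{15}$$

*Extreme levels.* On the remaining set $\mathcal E$ we have $\rho(t)\le C/M^2$. Drop $-\kappa D_t$ and subtract $Y_t(N_0)$. It remains to bound $\mathbf E\int_{\mathcal E}H(B(N_0,\bar N(t)))\,dt$.

Consider a cell of the partition of $\bar h^M$, with length $\lambda_s>0$, midpoint $u_s$ and bandwidth $N_s$. Then $\lambda_s\le2\rho(u_s)$, and $\rho(t)\le2\rho(u_s)$ on the cell. Put $B=B(N_0,N_s)$. Lemma 2(i) gives $G_{u_s}(N_s)\le G_{u_s}(N_0)$, whence
$$\begin{aligned}u_sw(B)&\le r+|\zeta(B)|&&\text{if }N_s\ge N_0,\\(1-u_s)w(B)&\le r+(1-u_s)|\zeta(B)|&&\text{if }N_s<N_0.\end{aligned} \tag{16}$$

On cells with $\rho(u_s)w(B)\le2r$ we have $w(B)\le4r/\rho(t)$. By (6), their total expected contribution is at most
$$C\int_{\mathcal E}\sqrt{r/\rho(t)}\,dt\le C\sqrt r/M.$$

On any other cell, (16) gives $\rho(u_s)w(B)\le H(B)$. Such a cell contributes at most $\lambda_sH(B)\le2H(B)^2/w(B)$. Choose $l$ with $2^l\le w(B)<2^{l+1}$.

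- If $N_s>N_0$, then $w(B)\le n+r\le2n$, so $H(B)^2/w(B)\le2T_l(N_0)+1$.
- If $N_s<N_0$, then (16) gives $w(B)\le H(B)$, so $H(B)^2/w(B)\le4T_l(N_0)$.

There are at most $M$ cells, and $\mathbf E\sup_lT_l(N_0)\le A+C$ by (7). Hence the extreme levels contribute at most $C\sqrt r/M+CM\log\log n$. Combine this with (14) and (15), and take $\kappa=\min(1,\sqrt{M^3/r})$. $\square$

3.2. PROOF OF THEOREM 2. Both minimax lower bounds use Gaussian priors with random variances. Let $q\in[0,1/2]^n$ be a random vector with finitely many values. Given $q$, let the $\theta_k$ be independent $\mathcal N(0,q_k/(1-q_k))$. Then, given $q$, the $Z_k$ are independent $\mathcal N(0,1/(1-q_k))$. Here and in Section 3.5, $\mathbf E$ refers to the joint law.

**Lemma 4.** *Let $g\in\mathcal C_m$ depend on $q$ only. For any estimator $\hat\theta$,*
$$\mathbf E\big[\|\hat\theta-\theta\|^2-R_m(\theta)\big]\ge\mathbf E\|\hat\theta-qZ\|^2-\mathbf E\|(g-q)Z\|^2.$$

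*Proof.* We have $\mathbf ER_m(\theta)\le\mathbf ER(\theta,g)=\mathbf E\|gZ-\theta\|^2$. Since $\mathbf E[\theta\mid Z,q]=qZ$, the claim follows by applying the Pythagorean identity to $\hat\theta$ and to $gZ$. $\square$

For an oracle with $m\ge2$ projections, put
$$K=\lfloor m/2\rfloor,\qquad\gamma=\frac1{2m},\qquad b_i=(m-K-i)\gamma,\quad i=1,\dots,K. \tag{17}$$
Then $K\ge m/3$ and $1/4\ge b_1>\dots>b_K\ge0$, with $b_K=0$ exactly when $m$ is even. Our priors live on $K$ consecutive *clusters* of coordinates, starting at $k=1$. On the $i$th cluster $q$ is close to $b_i$, and after the last cluster $q=g=0$. A nonincreasing $g$ with at most two values per cluster belongs to $\mathcal C_m$, provided that its last value on the $K$th cluster is zero when $b_K=0$.

*The prior.* Now take $m=M$. Each cluster consists of three blocks of length $L=\lfloor r/(3K)\rfloor$. Since $\theta_k=0$ for $k>r$, we have $R_M(\theta)\le r$. For small absolute constants $\alpha,\beta\le1/32$ chosen below, set
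$$a=\alpha\gamma,\qquad\Delta=a^2L,\qquad\delta=\beta/\sqrt L.$$
For $C_0$ large enough, $L\ge r/(3M)$ and $\delta\le a/6$.

In the $i$th cluster choose levels $x_1>x_2>x_3=b_i$ such that
$$(x_j-x_{j+1})^2=\Delta(v_j+v_{j+1}),\qquad j=1,2. \tag{18}$$
Here $v_j=1/W_j$ and $W_j=L/(1-x_j)$, except that we put $v_3=0$ if $b_i=0$. The intermediate value theorem gives first $x_2$ and then $x_1$, with both gaps in $[a/2,2a]$. Let $q$ equal $x_1$, $x_2+\sigma_i\delta$, $x_3$ on the three blocks, where the $\sigma_i$ are independent uniform signs.

*The oracle.* The filter $g$ merges the middle block with block $j=1$ if $\sigma_i=1$, and with block $j=3$ otherwise. On the merged blocks it takes the value
$$y=x_2+(x_j-x_2)\frac{v_2}{v_2+v_j},$$
and on the other block it equals $q$. Then $g\in\mathcal C_M$, and $e=|y-x_2|$ lies in $[a/6,2a]$.

If $\delta$ were zero, the cluster would contribute exactly $\Delta$ to $\mathbf E\|(g-q)Z\|^2$, by (18). The perturbation changes this by
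$$\frac{L(e-\delta)^2}{1-x_2-\sigma_i\delta}-\frac{Le^2}{1-x_2}\le4\delta Le^2-Le\delta\le-\frac{Le\delta}2\le-\frac{\beta\sqrt\Delta}{12}.$$
Thus
$$\mathbf E\|(g-q)Z\|^2\le K\Delta-K\beta\sqrt\Delta/12. \tag{19}$$

*The statistician.* Let $\Gamma$ consist of zero and the values of $\hat h$. Let $p_i$ be the number of points of $\Gamma$ in $U_i=(b_i-\gamma/2,b_i+\gamma/2)$. For either parity of $M$, $\sum_ip_i\le2K$. We claim that in each cluster
$$\sum_{j=1}^3W_j\operatorname{dist}^2(x_j,\Gamma)+\Delta p_i\ge3\Delta. \tag{20}$$
This is clear if $p_i\ge3$. It is also clear if a point of $\Gamma$ nearest to some $x_j$ lies outside $U_i$, since the distance is then at least $3\gamma/8\ge12a$.

In the remaining cases $p_i\in\{1,2\}$. Two levels $x_j,x_{j'}$ with a common nearest point contribute at least $(x_j-x_{j'})^2/(v_j+v_{j'})$. This includes the case $x_3=0$, whose nearest point is zero. For adjacent levels the bound equals $\Delta$. For $x_1$ and $x_3$ it is at least $2\Delta$, by (18) and $4v_2\ge v_1+v_3$. If $p_i=2$, some pair shares a nearest point, and if $p_i=1$, then $x_1$ and $x_3$ do. This proves (20).

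Put $\bar q=\mathbf E[q\mid Z]$ and $\bar\sigma_i=\mathbf E[\sigma_i\mid Z]$. Let $S_j$ be the sum of $Z_k^2$ over block $j$, and let $\chi_i=\max_j|S_j/W_j-1|$. A mean and variance computation gives $\mathbf E\chi_i\le C/\sqrt L$. Further, $\mathbf E|\bar\sigma_i|$ is the total variation distance between the two laws of the middle block. By Pinsker's inequality, it is at most $C\delta\sqrt L=C\beta$.

Since $W_2\le2L$, the triangle inequality and (20) give
$$\begin{aligned}\sum_{k\in\text{cluster }i}(\hat h_k-\bar q_k)^2Z_k^2+\Delta p_i&\ge(1-\chi_i)_+\big(\sqrt{3\Delta}-\sqrt2\,\beta|\bar\sigma_i|\big)_+^2\\&\ge3\Delta-3\Delta\chi_i-5\beta\sqrt\Delta\,|\bar\sigma_i|.\end{aligned}$$
Sum over $i$ and use $\Delta/\sqrt L\le\alpha\sqrt\Delta$. We get
$$\mathbf E\|(\hat h-q)Z\|^2\ge\mathbf E\|(\hat h-\bar q)Z\|^2\ge K\Delta-C(\alpha+\beta^2)K\sqrt\Delta.$$
Choose $\beta$ and then $\alpha$ so that $C(\alpha+\beta^2)\le\beta/24$. By (19) and Lemma 4, the regret is at least $\beta K\sqrt\Delta/24\ge c\sqrt{r/M}$. $\square$

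3.3. PROOF OF THEOREM 3. Here $\zeta_k=Z_k^2-1$ and
$$Q(0)-Q(h)=2\sum_kh_k\zeta_k-\|hZ\|^2.$$
Let $B$ be the set where $\bar h^M$ takes a value $y\in(0,1)$. A small change of $y$ keeps the filter in $\mathcal C_M$, so stationarity gives $\zeta(B)=y\sum_BZ_k^2$. On the set where $\bar h^M=1$ we use $\zeta_k\le Z_k^2$. Hence $\sum_k\bar h^M_k\zeta_k\le\|\bar h^MZ\|^2$, and
$$\|\bar h^MZ\|^2\ge Q(0)-Q(\bar h^M)\ge Q(0)-Q(h)\qquad\text{for all }h\in\mathcal C_M. \tag{21}$$

Define
$$\ell=\Big\lfloor\frac{\log_4n}{25}\Big\rfloor,\qquad x=\frac{\sqrt{\log\ell}}{20},\qquad L_j=4^j\lceil n^{0.52}\rceil,\quad0\le j\le\ell, \tag{22}$$
and the blocks $B_0=B(0,L_0)$ and $B_j=B(L_{j-1},L_j)$. Note that $L_\ell\le2n^{0.56}$ and $x^2\asymp\log\log n$.

Call $j\ge1$ *successful* if $\zeta(B_j)\ge2x\sqrt{L_j}$. These events are independent. By the Berry–Esseen theorem, for large $n$ each has probability at least $\mathbf P\{\xi_1\ge2x\}-Cn^{-0.26}\ge\ell^{-1/4}$. Split $\{1,\dots,\ell\}$ into $M-1$ groups of size at least $\ell^{1/3}$. Each group contains a successful index with probability $1-o(1)$.

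Let $j_s$ be the largest successful index in group $s$. Omitting groups without success, put
$$h_k=\sum_sxL_{j_s}^{-1/2}\,\mathbf 1(k\le L_{j_s}).$$
The weights sum to less than one. Giving the remaining weight to the bandwidth zero shows that $h\in\mathcal C_M$. The event $\{j_s=j\}$ is independent of the coordinates preceding $B_j$, so
$$\mathbf E\sum_kh_k\zeta_k\ge(2-o(1))x^2(M-1).$$
On the other hand,
$$\sum_kh_k^2=x^2\sum_{s,s'}2^{-|j_s-j_{s'}|}\le3x^2(M-1).$$
The filter $h$ is constant on each block, and $\mathbf E\max_j|\zeta(B_j)|/|B_j|\to0$. Hence $\mathbf E\|hZ\|^2\le(3+o(1))x^2(M-1)$. By (21), $\mathbf E\|\bar h^MZ\|^2\ge(1-o(1))x^2(M-1)$. $\square$

3.4. PROOF OF THEOREM 4. Let $g$ be the oracle filter in $\mathcal C_m$. Put $d=\bar h^M-g$ and $\kappa=(M-m)/[2(M+m)]$.

Consider a cell of $\bar h^M$ with length $\lambda_s>0$, midpoint $u_s$ and bandwidth $N_s$. Lemma 2(i) gives $G_{u_s}(N_s)\le G_{u_s}(n)$, so $(1-u_s)\sum_{k>N_s}Z_k^2\le n$. As $\lambda_s\le2(1-u_s)$, we get $\sum_k(1-\bar h^M_k)Z_k^2\le2Mn$. Likewise $\sum_k(1-g_k)w_k\le2mn$. Thus $\mathbf E\sum_k|d_k|Z_k^2\le4Mn$. By (4) and Lemma 3,
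$$\mathbf E\|\bar h^MZ-\theta\|^2-R_m(\theta)\le8M+\mathbf E\Psi, \tag{23}$$
where
$$\Psi=2\sum_kd_k\eta_k-\kappa\sum_kd_k^2Z_k^2-\frac2n\sum_k|d_k|Z_k^2.$$

Call $0$, $n$ and the bandwidths of $g$ *anchors*. They are non-random, and there are at most $m+2$ of them. Between consecutive anchors $a<b$, the sequence $d$ is nonincreasing. Its positive part there is a positive combination of indicators of intervals $B(a,N)$. Its negative part is such a combination for intervals $B(N,b)$. One term is needed for each distinct nonzero value of $d$ on $B(a,b)$.

The anchors and the bandwidths of $\bar h^M$ cut $\{1,\dots,n\}$ into at most $M+m+1\le2M$ intervals. We therefore have representations
$$d=\sum_\nu\pm\mu_\nu\mathbf 1_{B_\nu},\qquad|d|=\sum_\nu\mu_\nu\mathbf 1_{B_\nu},\qquad\mu_\nu>0,$$
with at most $2M$ terms, each attached to an anchor.

Group the terms by their anchor $a$, their sign, and the integer $l$ with $2^l\le w(B_\nu)<2^{l+1}$. The intervals of a group are nested, so their total weight $\Lambda$ is at most one. If $B$ is the smallest of them, then $\sum_BZ_k^2\ge2^l-H_l(a)/2$. Discard the nonnegative products of different groups in $d_k^2$. Since $\kappa+2/n\le1$, a group contributes to $\Psi$ at most
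$$\Lambda H_l(a)-\Big(\kappa\Lambda^2+\frac{2\Lambda}n\Big)\Big(2^l-\frac{H_l(a)}2\Big)\le2\Lambda\Big(H_l(a)-\frac{2^l}n\Big)-\kappa\Lambda^22^l\le\frac{T_l(a)}\kappa.$$
There are at most $2M$ groups, and each pair $(a,l)$ occurs at most twice. Consequently,
$$\kappa\Psi\le2MA+2\sum_{\text{anchors }a}\ \sum_{l\ge0}[T_l(a)-A]_+.$$
The theorem follows from (7) and (23). $\square$

3.5. PROOF OF THEOREM 5. For $M>2m$, part (ii) follows from part (i). So in (ii) we assume $m<M\le2m$. We use the notation (17) and (22), and put
$$\Delta=0\ \text{ in case (i)},\qquad\sqrt\Delta=\frac{Kx}{4(M-m)}\ \text{ in case (ii)}.$$

*The prior.* Each cluster now has length $L=\lfloor n/K\rfloor\ge n/m$. Number its coordinates from 1 to $L$, and split it into the blocks $B_0,\dots,B_\ell$ and $B(L_\ell,L)$. In the $i$th cluster put $\bar w=1/(1-b_i)$.

Interpolate the function $z\mapsto\sqrt{\Delta z/\bar w}$ linearly between the nodes $0,L_0,\dots,L_\ell,L$. Let $a(z)$ be the slope of the interpolant, and $a_k$ its value on $(k-1,k)$. By concavity, $a(\cdot)$ is nonincreasing and
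$$\int_0^za(u)\,du\le\sqrt{\Delta z/\bar w},\quad\text{with equality at the nodes.} \tag{24}$$

Independently in each cluster, draw $J$ uniformly from $\{1,\dots,\ell\}$ and set
$$q_k=b_i+a_k+e_k,\qquad e_k=\frac{x\,\mathbf 1(k\in B_J)}{\sqrt{\bar w|B_J|}}.$$
Then $0\le a_k+e_k\le\nu:=(\sqrt\Delta+x)/\sqrt{L_0}$. The restrictions on $m$ imply that in both cases, uniformly as $n\to\infty$,
$$m\nu\to0,\qquad(\Delta+x^2)\big(\nu+\sqrt{m/L_0}\big)\to0,\qquad\Delta\sqrt{L_\ell/L}\to0. \tag{25}$$
In particular, for large $n$ we have $\nu\le\gamma/4$, $q_k\le1/2$ and $\bar w\le\mathbf E[Z_k^2\mid q]\le(1+2\nu)\bar w$.

Let $b$ be the filter equal to $b_i$ on the $i$th cluster. After the last cluster, $b$, $a$ and $e$ vanish. Define the gain of an estimator by
$$\mathcal G(\hat\theta)=\mathbf E\|(q-b)Z\|^2-\mathbf E\|\hat\theta-qZ\|^2.$$
By Lemma 4, the regret is at least $\mathcal G(gZ)-\mathcal G(\hat\theta)$. For a filter $h=b+y$,
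$$\mathcal G(hZ)=\mathbf E\sum_k\big[2y_k(a_k+e_k)-y_k^2\big]Z_k^2. \tag{26}$$

*The oracle.* Take $y_k=(\sqrt\Delta+x/2)/\sqrt{\bar wL_J}$ on the first $L_J$ coordinates of each cluster. On the rest of the cluster, take $y_k=\sqrt{\Delta/(\bar wL)}$ if $b_i>0$, and $y_k=0$ otherwise. Then $g=b+y\in\mathcal C_m$.

By (24) and $|B_J|=3L_J/4$, each of the $K$ initial pieces contributes at least $(1-2\nu)(\sqrt\Delta+x/2)^2$ to (26). Each of the $m-1-K$ remaining pieces with $b_i>0$ contributes at least $\Delta(1-2\nu-2\sqrt{L_\ell/L})$. So (25) gives
$$\mathcal G(gZ)\ge(m-1)\Delta+K\big(x\sqrt\Delta+x^2/4\big)-o(K). \tag{27}$$

*The posterior.* Let $\chi$ be the maximum of $\big[\sum_BZ_k^2/(\bar w|B|)-1\big]_+$ over all blocks $B$ of all clusters. Summing conditional variances, we get $\mathbf E\chi\le2\nu+C\sqrt{K/L_0}$.

In a given cluster put $\pi_j=\mathbf P(J=j\mid Z)$. The Kullback–Leibler divergence of the law of its data under $J=j$ from their law with $e=0$ is at most $\sum_{k\in B_j}e_k^2\le x^2$. Fano's inequality therefore gives
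$$\mathbf E\sum_j\pi_j^2\le\mathbf E\max_j\pi_j\le\frac{x^2+\log2}{\log\ell}=\frac1{400}+o(1).$$
Let $\bar e=\mathbf E[e\mid Z]$. The cluster contributes at most $x^2(\sum_j\pi_j^2+\chi)$ to $\|\bar eZ\|^2$. Hence, for large $n$,
$$\mathbf E\|\bar eZ\|^2\le Kx^2/200. \tag{28}$$

In case (i) we have $a=0$. The gain is then maximized by $\hat\theta=(b+\bar e)Z$, for which it equals $\mathbf E\|\bar eZ\|^2$. Comparing (27) with (28) proves (i).

*The statistician in case (ii).* Let $\hat h=b+y\in\mathcal C_M$. Conditioning on $Z$, we may replace $e$ by $\bar e$ in (26). A summand can be positive only if $k$ lies in a cluster and $0<y_k<\gamma/2$. The intervals $(b_i,b_i+\gamma/2)$ are disjoint subsets of $(0,1)$. So these coordinates split into at most $M-1$ sets $I_s$, each inside one cluster and with $y$ constant on it.

For any nonempty subset $I$ of a cluster,
$$\Big(\sum_Ia_kZ_k^2\Big)^2\le(1+\chi)\Delta\sum_IZ_k^2. \tag{29}$$
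Indeed, the masses $z_B=\sum_{I\cap B}Z_k^2/[(1+\chi)\bar w]$ satisfy $z_B\le|B|$ for every block $B$. Put $z=\sum_Bz_B$. Since $a(\cdot)$ is nonincreasing and constant on blocks,
$$\sum_Ia_kZ_k^2\le(1+\chi)\bar w\int_0^za(u)\,du,$$
and (24) gives (29).

Maximize over the value of $y$ on each $I_s$. Then apply (29) together with the Cauchy–Schwarz and triangle inequalities:
$$\mathcal G(\hat hZ)\le\mathbf E\sum_s\frac{\big(\sum_{I_s}(a_k+\bar e_k)Z_k^2\big)^2}{\sum_{I_s}Z_k^2}\le\mathbf E\Big(\sqrt{(M-1)(1+\chi)\Delta}+\|\bar eZ\|\Big)^2.$$
Using $M\le6K$, (25) and (28), we obtain for large $n$
$$\mathcal G(\hat hZ)\le(M-1)\Delta+\frac{Kx\sqrt\Delta}2+\frac{Kx^2}{200}+o(K).$$
Subtracting this from (27) shows that the regret is at least
$$\frac{Kx\sqrt\Delta}2-(M-m)\Delta=\frac{K^2x^2}{16(M-m)}\ge c\,\frac{mM}{M-m}\log\log n.\qquad\square$$
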